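# The Limits of Benign Overfitting in Nadaraya-Watson Interpolators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya-Watson interpolator with kernel $\|u\|^{-\beta}$ overfits benignly when $\beta$ equals the dimension of the data. Barzilai, Kornowski and Shamir showed that every other exponent is tempered or catastrophic. We determine exactly how much can be gained by using any other fixed kernel when the dimension is unknown. Consider all input distributions with $\mathbb E\log_+^a(1/\|x-x'\|)<\infty$, and let labels be flipped with probability $p$. For $0<a\le1$, the smallest worst-case asymptotic clean error of any kernel is an explicit Poisson probability $\kappa(p)=p/e+O(p^2)$. For $a>1$ it is zero, but only non-monotone kernels can achieve this: among radially non-increasing kernels, the optimum is $\kappa(p)$ for every $a>0$. The lower bound rests on a multiscale version of the Kővári–Sós–Turán theorem, which we prove by an entropy argument.

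## 1 Introduction

A predictor that fits noisy labels exactly may still generalize. In the terminology of Mallinar et al. (2022), its overfitting is *benign* if the excess error vanishes asymptotically, *tempered* if the excess error is controlled by the noise level, and *catastrophic* otherwise. An inconsistent method therefore raises two further questions: how large is its error, and could another method of the same kind do better?

We study these questions for the interpolating Nadaraya-Watson (NW) classifier. Given a sample $S=(x_i,y_i)_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$ and a kernel $K\ge0$, it predicts

$$
\hat h_K(x)=\begin{cases}\operatorname{sign}\big(\sum_{i=1}^m y_iK(x-x_i)\big)&\text{if }x\notin\{x_1,\dots,x_m\},\\ y_i&\text{if }x=x_i.\end{cases}\tag{1}
$$

The kernel is fixed, meaning that it depends on neither the sample nor its size. Inputs are drawn from a distribution $\mu$, and each label is the value of a target $f^*$, flipped with probability $p$. The *clean error* is the probability that $\hat h_K(x)\neq f^*(x)$ at a fresh input. For power-law kernels, the following is known.

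**Theorem 1.1** (Devroye et al., 1998; Barzilai et al., 2025). *Let $K(u)=\|u\|^{-\beta}$ and $p\in(0,0.49)$. Suppose that $\mu$ has an almost everywhere continuous density and that $f^*$ is locally constant almost everywhere. The asymptotic clean error is zero if $\beta=d$, and lies between $\Omega(p^{c(\beta/d)})$ and $\widetilde O(p)$ if $\beta>d$. If $\beta<d$, then for some such $\mu,f^*$ it exceeds a positive constant independent of $p$.*

Barzilai et al. conjecture that the intrinsic dimension replaces $d$ when the data lie on a manifold. Since that dimension is rarely known, they suggest over-estimating it and accepting tempered overfitting. This leaves open whether the resulting error is specific to power laws or is unavoidable for every predictor of the form (1).

The answer depends on a regularity condition much weaker than positive dimension. For $a>0$, let $\mathcal P_a$ be the set of distributions on $\mathbb R^d$ with finite energy

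$$
I_a(\mu)=\iint\log_+^a\frac1{\|x-z\|}\,d\mu(x)\,d\mu(z).
$$

Thus $I_1$ is the logarithmic energy. Let $T_\lambda=N_+-N_-$, where $N_+$ and $N_-$ are independent Poisson variables with means $\lambda(1-p)$ and $\lambda p$, and put

$$
\kappa(p)=\max_{\lambda>0}\Pr[T_\lambda<0].
$$

This is the largest probability that flipped labels strictly outnumber correct ones in a Poisson sample. It satisfies $p/e\le\kappa(p)\le p/e+8p^2$ (Lemma D.1). We write $\mathcal L(K;\mu,f^*)$ for the limit superior of the clean error as $m\to\infty$.

**Theorem 1.2** (Main result). *For every $d\ge1$ and $p\in(0,1/2)$, with kernels and targets as in Section 3,*

$$
\min_K\ \sup_{\mu\in\mathcal P_a,\ f^*}\mathcal L(K;\mu,f^*)=\begin{cases}\kappa(p)&\text{if }0<a\le1,\\0&\text{if }a>1.\end{cases}
$$

*If the minimum is restricted to radially non-increasing kernels, it equals $\kappa(p)$ for every $a>0$.*

The main part is the lower bound. It applies to every kernel, however oscillatory, and both its value and the exponent $a=1$ are sharp. Among kernels that decrease with distance, tempered overfitting is unavoidable when the dimension is unknown. The best such kernel still improves on the clean error $p$ of the nearest neighbor rule, by a factor tending to $e$ as $p\to0$. Without monotonicity, a single kernel is benign all the way to the threshold.

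The threshold has a combinatorial origin. Divide space into $N$ cells, and join two cells if the kernel between them is large. A distribution spread over $s$ cells has energy at least of order $(\log^aN)/s$. Every dense graph contains a complete bipartite subgraph with sides of order $\log N$, and a random graph contains none that is much larger. So a distribution of bounded energy can always concentrate on such a subgraph only when $a\le1$.

Sections 2 and 3 give the background and the setting. Section 4 presents the lower bound, and Sections 5 and 6 present the two matching kernels. Together they imply Theorem 1.2. Section 7 discusses the scope of the results. We sketch the proofs in the main text and give them in full in the appendices.

## 2 Related work

**Nadaraya-Watson interpolators.** The estimator is due to Nadaraya (1964) and Watson (1964), and its power-law version to Shepard (1968). Devroye et al. (1998) proved consistency at $\beta=d$ for all densities, and Mitra and Sire (2021) obtained convergence rates. Wang and Scott (2022) extended consistency to Riemannian manifolds, using a kernel built from the manifold's metric and dimension. The closest work to ours is Barzilai et al. (2025), whose noise model we use. Their tempered lower bound holds on every instance, for one family of kernels. Ours is a worst-case bound for all kernels. We know of no earlier determination of this minimax error.

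**Overfitting and generalization.** The nearest neighbor rule is the classical tempered interpolator (Cover and Hart, 1967). Lower bounds for norm-minimizing interpolation in fixed dimension appear in Rakhlin and Zhai (2019), Beaglehole et al. (2023) and Karhadkar et al. (2026). They concern a different estimator.

**Varying kernel bandwidth.** If a bandwidth may shrink with $m$, kernel rules are consistent for all input distributions (Devroye and Wagner, 1980). Singular kernels with a tuned bandwidth can even attain minimax rates (Belkin et al., 2019). Our results describe what is lost without such tuning.

**Bipartite subgraphs.** Lemma 4.2 is a continuous relative of the theorem of Kővári, Sós and Turán (1954). It is also related to Eggleston's (1954) theorem that a planar set of positive area contains a product of perfect sets. Its proof uses conditionally independent copies, a device from work on Sidorenko's conjecture (Szegedy, 2014; Conlon and Lee, 2017). The additional step here is to charge the growth of logarithmic energy to the entropy saved in each copying step. Our benign kernel uses a theorem of Konyagin and Shkredov (2018) on random Cayley sum graphs. That theorem improves on Mrazović (2016) and was recently sharpened by Li (2026).

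## 3 Preliminaries

**Notation.** Logarithms are natural, $\log_+=\max(\log,0)$, and $\operatorname{sign}(0)=1$. We write $B(x,r)$ for the closed Euclidean ball and $\mu^k$ for the $k$-fold product of $\mu$. The *vote* at $x$ is the sum inside the sign in (1).

**Kernels.** A *kernel* is an even Borel function $K:\mathbb R^d\setminus\{0\}\to[0,\infty)$ that is bounded on compact subsets of its domain. It is *monotone* if it is a non-increasing function of $\|u\|$. It is *singular* if $K(u)\to\infty$ as $u\to0$, in which case $\hat h_K=y_i$ on a neighborhood of each $x_i$. The lower bound does not require singularity, and both kernels that we construct are singular.

**Setting.** The inputs $x,x_1,\dots,x_m$ are independent with law $\mu$. All distributions below are non-atomic. The labels are $y_i=\xi_if^*(x_i)$, where the signs $\xi_i$ are independent of each other and of the inputs, and $\Pr[\xi_i=-1]=p\in(0,1/2)$. We define

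$$
\mathcal L(K;\mu,f^*)=\limsup_{m\to\infty}\Pr_{S,x}\big[\hat h_K(x)\ne f^*(x)\big].
$$

**Assumption 3.1.** The target $f^*:\mathbb R^d\to\{\pm1\}$ is Borel and is constant near $\mu$-almost every point.

The classes $\mathcal P_a$ shrink as $a$ grows. Each contains every $\mu$ satisfying a uniform bound $\mu(B(x,r))\le Cr^s$ with $s>0$. Examples include bounded densities on compact submanifolds of positive dimension, the Cantor distribution, and finite mixtures of these.

**Standard facts.** We use the following.

- **(F1)** For any $\mu$ and $\mu$-almost every $x$, there is $c_x>0$ such that $\mu(B(x,r))\ge c_xr^d$ for all $r\le1$. For any bounded Borel $\eta$, the $\mu$-average of $\eta$ over $B(x,r)$ tends to $\eta(x)$ as $r\to0$, for $\mu$-almost every $x$ (see Devroye, 1981).
- **(F2)** In total variation, $\mathrm{Bin}(m,q)$ is within $q$ of $\mathrm{Poi}(mq)$ (Barbour and Hall, 1984), and $\mathrm{Poi}(\lambda)$ is within $|\lambda-\lambda'|$ of $\mathrm{Poi}(\lambda')$.

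## 4 Unavoidable overfitting

We begin with the lower bound.

**Theorem 4.1.** *For every $d$, every kernel $K$ and every $p\in(0,1/2)$, there are a distribution $\mu\in\mathcal P_1$ supported on a unit segment and a target $f^*$ satisfying Assumption 3.1 such that*

$$\mathcal L(K;\mu,f^*)\ge\kappa(p).$$

*If $K$ is monotone, one can also ensure that $\iint\|x-z\|^{-1/5}\,d\mu\,d\mu<\infty$, so that $\mu\in\mathcal P_a$ for all $a>0$.*

If $K$ is not integrable near zero along the segment, the target is constant, and the whole error comes from fitting noise.

The difficulty is that the set where $K$ is large can be arbitrary. We must make many differences $x-x_i$ fall in that set while keeping the energy bounded. The next lemma does so at a cost that depends only on the measure of the set.

**Lemma 4.2.** *There is an absolute constant $C$ with the following property. For every Borel set $G\subseteq[0,1)^2$ of area $\theta>0$, some probability measure $\nu$ on $[0,1)$ with a bounded density satisfies*

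$$\nu^2(G)\ge\tfrac18\qquad\text{and}\qquad I_1(\nu)\le C\log(2/\theta).$$

Taking $G$ to be a small square shows that the order $\log(1/\theta)$ is necessary.

*Proof sketch of Theorem 4.1.* An integrable kernel cannot resolve a finely striped target, so suppose that $K$ is not integrable. Then there are arbitrarily large $t$ and $n$ with two properties. First, $O(n)$ samples from a bounded density have total weight $o(t)$ with high probability. Second, the set $\{K>t\}$ has measure at least $n^{-4}$.

Lemma 4.2 gives a *cluster* $\nu$ of energy $O(\log n)$ in which a constant fraction of pairs have weight above $t$. We replace the current input distribution by a mixture of $n$ random translates of $\nu$. Pairs within a cluster contribute only $O((\log n)/n)$ to the energy.

At a sample size proportional to $n$, a test point sees a Poisson number of heavy weights from its own cluster, and all other weights are negligible. By reweighting the cluster, we make the Poisson mean nearly the same at most test points. A comparison inequality shows that unequal weights cannot do better than equal ones, so the error is nearly $\kappa(p)$ or more. We repeat the replacement infinitely often, each time preserving the errors already obtained. The full proof is in Appendix A. ∎

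## 5 Optimal tempered overfitting

The value $\kappa(p)$ is attained by a staircase version of the power law with $\beta=d+1$. Let

$$
r_1=1,\qquad r_{j+1}=\exp(-\exp(1/r_j)),\qquad K_{\rm st}(u)=\sum_{j\ge1}r_j^{-d-1}\,\mathbf 1\{\|u\|\le r_j\}.
$$

This kernel is monotone and singular, and depends on neither $a$ nor $p$.

**Theorem 5.1.** *For all $a>0$, $\mu\in\mathcal P_a$, $p\in(0,1/2)$ and $f^*$ satisfying Assumption 3.1,*

$$\mathcal L(K_{\rm st};\mu,f^*)\le\kappa(p).$$

*Moreover, the limit inferior of the clean error is zero.*

The last statement shows that the limit superior in Theorem 4.1 cannot be replaced by a limit inferior.

*Proof sketch of Theorem 5.1.* The radii are so widely separated that, at each sample size, only one ball around the test point has an uncertain vote. Smaller balls are empty, and the larger balls together vote correctly. An error therefore requires a strict majority of flipped labels in that one ball, whose number of sample points is nearly Poisson. See Appendix B. ∎

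## 6 Benign overfitting

We next show that the exponent $a=1$ in Theorem 4.1 cannot be increased.

**Theorem 6.1.** *For every $d$ there is a singular kernel $K_*$, smooth on $\mathbb R^d\setminus\{0\}$, with the following property. Suppose that $\mu$-almost every point has a neighborhood $U$ with $I_a(\mu|_U)<\infty$ for some $a>1$. Then*

$$\mathcal L(K_*;\mu,f^*)=0$$

*for every Borel target $f^*$ and every $p\in(0,1/2)$.*

The hypothesis holds throughout $\bigcup_{a>1}\mathcal P_a$. It also holds for every distribution in Theorem 1.1, because a density is bounded near each of its continuity points.

*Proof sketch of Theorem 6.1.* Near zero, $\|u\|^{-d}$ is comparable to $\sum_j\psi_j(u)$, where $\psi_j$ is a window of height one and radius $j^{-1/d}$. We keep a pseudorandom $2^{-j}$ fraction of the $j$th window and multiply it by $2^j$. At a fine enough resolution, every distribution of bounded energy $I_a$, with $a>1$, sees approximately the intended fraction.

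This leaves the mean of each term almost unchanged. However, a sample of size $m$ is now unlikely to meet any term with $2^j\gg m$, whatever the dimension of $\mu$. Individual weights are thus of order at most $m$, while their sum is of larger order. The noise then averages out. See Appendix C. ∎

## 7 Discussion

We determined the smallest worst-case error of a fixed NW kernel on each class $\mathcal P_a$. For monotone kernels, the result supports the advice of Barzilai et al. to accept tempered overfitting when the dimension is unknown, and identifies its optimal cost. For general kernels, that cost appears exactly at finite logarithmic energy.

The results are asymptotic. Both optimal kernels involve extremely small scales, and $K_*$ is obtained by the probabilistic method, so we do not propose them for practical use. The lower bound uses the non-negativity, symmetry and translation invariance of the weights. We have not addressed signed kernels or finite-sample rates.

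## A Proof of Theorem 4.1

We place the inputs on the first coordinate axis and let $f^*$ depend only on that coordinate. We may therefore assume $d=1$. Set $K(0)=0$ and $I=I_1$, and abbreviate $\nu^2\{(x,z):K(x-z)>t\}$ to $\nu^2\{K>t\}$.

### A.1 Proof of Lemma 4.2

**Dyadic energy.** Let $Q$ range over the half-open dyadic subintervals of $[0,1)$, including $[0,1)$ itself. Put $J(\alpha)=\sum_Q\alpha(Q)^2$, a convex function of the measure $\alpha$.

We have $\log_+(1/|u|)\le\sum_{k\ge0}\mathbf 1\{|u|\le2^{-k}\}$. Points within distance $2^{-k}$ lie in equal or adjacent dyadic intervals of that length. Hence $I(\alpha)\le3J(\alpha)$.

For a tuple $X=(x_1,\dots,x_n)$ of distinct points, let $a_Q$ count its entries in $Q$, and define

$$
\mathcal E(X)=\sum_Qa_Q(a_Q-1),\qquad\mathcal N(X)=\sum_Qa_Q\mathbf 1\{a_Q\ge2\}.
$$

For non-negative integers $a,\tilde a$ and $b=a+\tilde a$,

$$b(b-1)\le2a(a-1)+2\tilde a(\tilde a-1)+b\,\mathbf 1\{b\ge2\}.$$

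This is trivial for $b\le1$, and otherwise follows from $b^2\le2a^2+2\tilde a^2$. So the concatenation of two tuples satisfies

$$
\mathcal E(X,\tilde X)\le2\mathcal E(X)+2\mathcal E(\tilde X)+\mathcal N(X,\tilde X).\tag{2}
$$

**Entropy controls $\mathcal N$.** For a random $n$-tuple $X$, let $D(X)\ge0$ be the relative entropy of its law with respect to Lebesgue measure on $[0,1)^n$. We claim that

$$
\mathbb E\mathcal N(X)\le7\big(D(X)+n\log(2n)\big).\tag{3}
$$

Let $t_i$ count the dyadic intervals containing both $x_i$ and some earlier entry. Then $\sum_it_i=\sum_Q(a_Q-1)_+\ge\mathcal N(X)/2$.

A uniform point shares exactly $k\ge1$ dyadic intervals with a given point with probability $2^{-k}$, and $\sum_{k\ge1}2^{-k}(4/3)^k=2$. Under Lebesgue measure, the conditional mean of $(4/3)^{t_i}$ given the earlier entries is therefore at most $2n$. So the mean of $(4/3)^{\sum_it_i}$ is at most $(2n)^n$. The variational inequality for relative entropy now gives, under the law of $X$,

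$$\log(4/3)\,\mathbb E\sum_it_i\le D(X)+n\log(2n).$$

Since $2/\log(4/3)<7$, this proves (3).

**Copying.** Let $(X_0,Z_0)$ be uniform on $G$. Given random $2^j$-tuples $X_j,Z_j$, perform two steps.

1. Draw a conditionally independent copy $\tilde X_j$ of $X_j$ given $Z_j$, and set $X_{j+1}=(X_j,\tilde X_j)$.
2. Draw a conditionally independent copy $\tilde Z_j$ of $Z_j$ given $X_{j+1}$, and set $Z_{j+1}=(Z_j,\tilde Z_j)$.

By induction, each pair consisting of an entry of $X_j$ and an entry of $Z_j$ is uniform on $G$. We have $D(X_0,Z_0)=\log(1/\theta)$, and the chain rule gives

$$
\begin{aligned}
D(X_{j+1},Z_j)&=2D(X_j,Z_j)-D(Z_j),\\
D(X_{j+1},Z_{j+1})&=4D(X_j,Z_j)-2D(Z_j)-D(X_{j+1}).
\end{aligned}
$$

All these entropies are finite, so the entries are almost surely distinct. Divide the second identity by $4^{j+1}$ and sum over $j$. As relative entropy is non-negative,

$$
\sum_{j\ge1}4^{-j}\big(D(X_j)+D(Z_j)\big)\le2\log(1/\theta).\tag{4}
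$$

By (2), $\mathbb E\mathcal E(X_{j+1})\le4\,\mathbb E\mathcal E(X_j)+\mathbb E\mathcal N(X_{j+1})$, and likewise for $Z$. Also $\mathcal E(X_0)=\mathcal E(Z_0)=0$. Using (3) and (4), we obtain for every $k$

$$
\begin{aligned}
4^{-k}\,\mathbb E\big[\mathcal E(X_k)+\mathcal E(Z_k)\big]
&\le\sum_{j=1}^k4^{-j}\,\mathbb E\big[\mathcal N(X_j)+\mathcal N(Z_j)\big]\\
&\le14\log(1/\theta)+14\sum_{j\ge1}2^{-j}\log(2^{j+1}).
\end{aligned}\tag{5}
$$

The right side is $O(\log(2/\theta))$, uniformly in $k$.

**Smoothing.** Let $n=2^k$. For each entry of $X_k$, spread mass $1/n$ uniformly over the dyadic interval of length $2^{-n}$ containing it. Call the resulting measure $\alpha$, and define $\alpha'$ from $Z_k$ in the same way.

The $n+1$ dyadic levels of length at least $2^{-n}$ contribute at most $\mathcal E(X_k)/n^2+(n+1)/n$ to $J(\alpha)$. The remaining levels contribute at most $1$. By (5), there is an absolute constant $C'$ with

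$$\mathbb E[J(\alpha)+J(\alpha')]\le C'\log(2/\theta).$$

Let $g_n$ be the function obtained by averaging $\mathbf 1_G$ over dyadic squares of side $2^{-n}$. Martingale convergence gives

$$\mathbb E(\alpha\otimes\alpha')(G)=\theta^{-1}\int_Gg_n\longrightarrow1\qquad(k\to\infty).$$

Choose $k$ so that this mean is at least $7/8$. By Markov's inequality, $(\alpha\otimes\alpha')(G)\ge1/2$ with probability at least $3/4$, and $J(\alpha)+J(\alpha')\le2C'\log(2/\theta)$ with probability at least $1/2$. For an outcome satisfying both, $\nu=(\alpha+\alpha')/2$ has the required properties. ∎

### A.2 Integrable kernels

Suppose that $\int_{-1}^1K<\infty$. Let $\mu$ be uniform on $[0,1]$ and fix $b\in(\kappa(p),1/2)$, which is possible by Lemma D.1. Let $f_n^*(z)=-1$ if the fractional part of $nz$ is less than $b$, and let $f_n^*(z)=1$ otherwise. Put

$$V(x)=\int K(x-z)\,d\mu(z),\qquad V_n(x)=\int K(x-z)f_n^*(z)\,d\mu(z).$$

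The functions $f_n^*$ converge weak-* in $L^\infty$ to $1-2b>0$. Hence $V_n(x)\to(1-2b)V(x)$ for each $x\in[0,1]$, and the set $A_n=\{V=0\}\cup\{V_n>0\}$ has measure tending to one.

For $x\in A_n$, the prediction is $+1$ with probability tending to one as $m\to\infty$. Indeed, the vote is almost surely zero if $V(x)=0$, and the law of large numbers applies otherwise. For large $n$ we obtain

$$\mathcal L(K;\mu,f_n^*)\ge b-\mu(A_n^c)>\kappa(p).$$

This proves both parts of the theorem for integrable kernels.

### A.3 Constructing a cluster

From now on, $\int_{-1}^1K=\infty$ and $f^*\equiv1$. Define

$$
F(t)=\mathrm{Leb}\{u\in[-1,1]:K(u)>t\},\qquad g(t)=\int_{-1}^1\min\{K(u)/t,1\}\,du.
$$

As $t\to\infty$, we have $g(t)\to0$ and $H(t):=tg(t)=\int_0^tF\to\infty$.

The set $\mathcal T=\{t>0:F(t)\ge g(t)^2\}$ is unbounded. Otherwise $(-1/H)'=F/H^2<t^{-2}$ for almost all large $t$. Integrating to infinity would give $1/H(t)\le1/t$, contradicting $g(t)\to0$.

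Set $n=n(t)=\lceil g(t)^{-1/2}\rceil$. As $t\to\infty$ in $\mathcal T$,

$$
n\to\infty,\qquad ng(t)\to0,\qquad F(t)\ge n^{-4}.\tag{6}
$$

**Lemma A.1.** *Fix $\epsilon\in(0,0.01)$ and $\rho\in(0,1)$. For every sufficiently large $t\in\mathcal T$ there are $\tau\in[\epsilon^{1/\epsilon}t,t]$, $\bar q\in[1/9,1]$ and a probability measure $\nu$ on $[0,\rho]$ with a bounded density such that:*

- *(a) $I(\nu)=o(n)$ as $t\to\infty$;*
- *(b) $\iint K(x-z)\mathbf 1\{K(x-z)\le\tau\}\,d\nu(x)\,d\nu(z)\le3\epsilon\tau$;*
- *(c) the function $q(x)=\nu\{z:K(x-z)>\tau\}$ satisfies $\int(q-\bar q)^2d\nu\le2\epsilon$.*

*Proof.* Since $K$ is locally bounded away from zero, the set defining $F(t)$ lies in $[-\rho/2,\rho/2]$ for large $t$. Therefore $\{(x,z)\in[0,1)^2:K(\rho(x-z))>t\}$ has area at least $F(t)/2$. Apply Lemma 4.2 and rescale by $\rho$. This gives a probability measure $\nu_0$ on $[0,\rho]$ with a bounded density and

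$$
\nu_0^2\{K>t\}\ge1/8,\qquad I(\nu_0)=O(\log n)=o(n).\tag{7}
$$

We now use a maximization argument in the style of Motzkin and Straus (1965). For integers $i\ge0$, let

$$b_i=\sup\big\{\nu^2\{K>\epsilon^it\}:\ \nu\text{ is a probability measure with }\nu\le2^i\nu_0\big\}.$$

This sequence is non-decreasing and lies in $[1/8,1]$. So $b_{i+1}\le b_i+\epsilon$ for some $i\le1/\epsilon$. Set $\tau=\epsilon^it$ and choose a probability measure $\nu\le2^i\nu_0$ with

$$\bar q:=\nu^2\{K>\tau\}\ge b_i-\epsilon>1/9.$$

Part (a) follows from $I(\nu)\le4^iI(\nu_0)$. Part (b) follows from $\nu^2\{\epsilon\tau<K\le\tau\}\le b_{i+1}-\bar q\le2\epsilon$.

For (c), put $h=q-\bar q$. It has mean zero and $|h|\le1$, so $\nu'=(1+h)\nu$ is a probability measure bounded by $2^{i+1}\nu_0$. Since $K$ is even,

$$
\bar q+2\epsilon\ge b_{i+1}\ge(\nu')^2\{K>\tau\}\ge\bar q+2\int h^2d\nu-\Big(\int|h|\,d\nu\Big)^2\ge\bar q+\int h^2d\nu.\qquad∎
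$$

### A.4 Weighted Poisson votes

The next lemma combines a concentration bound of Kanter's (1976) type with the Neyman–Pearson argument.

**Lemma A.2.** *Let $N\sim\mathrm{Poi}(\lambda)$, let $w_i\ge1$ be i.i.d., and let $\xi_i$ be i.i.d. signs with $\Pr[\xi_i=-1]=p$, all independent. For every $\gamma\in(0,1)$,*

$$\Pr\Big[\sum_{i\le N}w_i\xi_i<-\gamma\Big]\ge\Pr[T_\lambda<0]-\gamma.$$

*Proof.* Write $V=\sum_{i\le N}w_i\xi_i$ and $T=\sum_{i\le N}\xi_i$. Let $P$ be the law of $(N,(w_i,\xi_i)_{i\le N})$, under which $T$ has the law of $T_\lambda$. Let $Q$ be the corresponding law with unbiased signs and Poisson mean $\lambda'=2\lambda\sqrt{p(1-p)}$. Then

$$L:=\frac{dP}{dQ}=c\Big(\frac{1-p}p\Big)^{T/2},\qquad c=e^{\lambda'-\lambda}\le1.$$

The triangle function has the representation $(1-|s|)_+=\int\cos(\omega s)\,d\sigma(\omega)$ for a probability measure $\sigma$. Let $w$ be an independent copy of $w_1$. By Jensen's inequality,

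$$
\begin{aligned}
\mathbb E_Q(1-|V|)_+&=\int e^{-\lambda'\mathbb E_w(1-\cos\omega w)}\,d\sigma(\omega)\\
&\le\mathbb E_w\int e^{-\lambda'(1-\cos\omega w)}\,d\sigma(\omega)
=\mathbb E_w\mathbb E_Q(1-|wT|)_+=Q[T=0].
\end{aligned}
$$

Thus $Q[|V|\le\gamma]\le Q[T=0]+\gamma$. Both $V$ and $T$ are symmetric under $Q$, so $\Delta=\mathbf 1\{V<-\gamma\}-\mathbf 1\{T<0\}$ satisfies $\mathbb E_Q\Delta\ge-\gamma/2$.

Finally, $(L-c)\Delta\ge0$, since both factors are non-positive when $T<0$ and non-negative otherwise. Hence $\mathbb E_P\Delta\ge c\,\mathbb E_Q\Delta\ge-\gamma$. ∎

### A.5 Creating one bad sample size

Define

$$\mathrm{err}_m(x,x_1,\dots,x_m)=\Pr_\xi\Big[\sum_i\xi_iK(x-x_i)<0\Big],\qquad R_m(\mu)=\int\mathrm{err}_m\,d\mu^{m+1}.$$

For non-atomic $\mu$, the quantity $R_m(\mu)$ is the clean error at sample size $m$. Let $\mathcal M$ be the set of probability measures with a bounded density and compact support in $[0,1)$.

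**Lemma A.3.** *Let $\mu\in\mathcal M$ and $\delta>0$, and let $\varphi_i:\mathbb R^{l_i}\to[0,1]$ be finitely many Borel functions. There are $\mu'\in\mathcal M$ and $m\ge1/\delta$ such that*

$$
I(\mu')\le I(\mu)+\delta,\qquad R_m(\mu')\ge\kappa(p)-\delta,\qquad\Big|\int\varphi_i\,d(\mu')^{l_i}-\int\varphi_i\,d\mu^{l_i}\Big|\le\delta\quad\text{for all }i.
$$

*Proof.* Let $M$ bound the density of $\mu$. For every probability measure $\nu$ on $[0,\rho]$, the density of $\mu*\nu$ is also bounded by $M$. As $\rho\to0$, it converges in $L^1$ to the density of $\mu$, uniformly in $\nu$. Moreover,

$$|I(\mu*\nu)-I(\mu)|\le2M\,\|\mu*\nu-\mu\|_{L^1}\int_{-1}^1\log_+(1/|u|)\,du.$$

We can therefore fix $\rho$ such that $\operatorname{supp}\mu+[0,\rho]\subset[0,1)$ and, for all such $\nu$, replacing $\mu$ by $\mu*\nu$ changes the energy and each integral of $\varphi_i$ by at most $\delta/4$.

Fix $\epsilon\in(0,0.01)$, to be chosen in terms of $p$ and $\delta$. For large $t\in\mathcal T$, take $\nu,\tau,\bar q$ from Lemma A.1. Let $\lambda_*$ attain the maximum defining $\kappa(p)$, and set

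$$m=\lceil\lambda_*n/\bar q\rceil,\qquad\Lambda=9\lambda_*+1.$$

Then $m/n\le\Lambda$, and $m\to\infty$ with $t$. Draw $s_1,\dots,s_n$ independently from $\mu$, and let $\mu_s\in\mathcal M$ be the equal mixture of the translates of $\nu$ by these points. We show that some outcome of $s$ works.

*Energy.* Separating equal and distinct clusters gives

$$\mathbb EI(\mu_s)\le I(\nu)/n+I(\mu*\nu)\le I(\mu)+\delta/2$$

for large $t$. By Markov's inequality, the energy requirement holds with probability at least $\delta/(2I(\mu)+2\delta)$. This bound is positive and independent of $t$.

*The functions $\varphi_i$.* The integral $\int\varphi_i\,d\mu_s^{l_i}$ is an average over $l_i$-tuples of clusters. Tuples of distinct clusters have mean $\int\varphi_i\,d(\mu*\nu)^{l_i}$, and the others form a fraction at most $l_i^2/n$. Changing one $s_c$ changes the average by at most $l_i/n$. By the bounded differences inequality, all requirements on the $\varphi_i$ hold with probability tending to one.

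*The error.* Represent the inputs as $x=s_c+v$ and $x_i=s_{c_i}+v_i$, where the cluster indices are uniform and $v,v_i\sim\nu$, all independently. Call $i$ *foreign* if $c_i\ne c$. If $c_i=c$, call $i$ *heavy* when $K(v-v_i)>\tau$, and *light* otherwise.

For a foreign index, $x-x_i$ lies in $[-1,1]$ and, after averaging over $s$, has density at most $M$. So the total foreign weight $W$ satisfies

$$
\Pr[W>\epsilon\tau]\le mM\int_{-1}^1\min\Big\{\frac{K(u)}{\epsilon\tau},1\Big\}du\le mM\frac t{\epsilon\tau}g(t)\longrightarrow0
$$

by (6). Thus $\Pr[W>\epsilon\tau\mid s]\le\epsilon$ with probability tending to one over $s$.

The light and heavy weights do not depend on $s$. By Lemma A.1(b), the total light weight has mean at most $3\Lambda\epsilon\tau$. It exceeds $\sqrt\epsilon\,\tau$ with probability at most $3\Lambda\sqrt\epsilon$.

Given $v$, the number of heavy indices is $\mathrm{Bin}(m,q(v)/n)$. Given their number, their weights are i.i.d., larger than $\tau$, and independent of their labels. By (F2), the count is within $2/n+\Lambda|q(v)-\bar q|$ of $\mathrm{Poi}(\lambda_*)$ in total variation. Apply Lemma A.2 to the weights divided by $\tau$, and average over $v$ using Lemma A.1(c). This gives

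$$
\Pr\Big[\sum_{i\text{ heavy}}\xi_iK(x-x_i)<-2\sqrt\epsilon\,\tau\Big]\ge\kappa(p)-2\sqrt\epsilon-\frac2n-\Lambda\sqrt{2\epsilon}.
$$

If this event occurs and the foreign and light weights obey their bounds, the vote is negative. With probability tending to one over $s$, we conclude that

$$R_m(\mu_s)\ge\kappa(p)-(3+5\Lambda)\sqrt\epsilon-2/n.$$

Choose $\epsilon$ with $(3+5\Lambda)\sqrt\epsilon\le\delta/2$. For large $t\in\mathcal T$, all the requirements then hold together with positive probability. ∎

### A.6 Completing the proof

Start with $\mu_0$ uniform on $[0,1/2]$. We construct measures $\mu_k\in\mathcal M$, integers $m_k\ge k$ and upper semicontinuous functions $0\le\varphi_k\le\mathrm{err}_{m_k}$ such that

$$
I(\mu_k)\le I(\mu_{k-1})+2^{-k},\qquad\int\varphi_i\,d\mu_k^{m_i+1}>\kappa(p)-\frac1i\quad(1\le i\le k).\tag{8}
$$

At stage $k$, apply Lemma A.3 to $\mu_{k-1}$ and $\varphi_1,\dots,\varphi_{k-1}$, with $\delta<2^{-k}$ small enough to preserve the earlier strict inequalities. This gives $\mu_k$ and $m_k$ with $R_{m_k}(\mu_k)>\kappa(p)-1/k$. By Lusin's theorem, there are compact sets $A$ of $\mu_k^{m_k+1}$-measure arbitrarily close to one on which the restriction of $\mathrm{err}_{m_k}$ is continuous. For a suitable such $A$, the function $\varphi_k=\mathrm{err}_{m_k}\mathbf 1_A$ is upper semicontinuous and satisfies (8).

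Let $\mu$ be a weak subsequential limit of the $\mu_k$ on $[0,1]$. The integrand of $I$ is non-negative and lower semicontinuous, so $I(\mu)\le I(\mu_0)+1$. In particular, $\mu$ has no atoms. The portmanteau theorem and (8) give

$$R_{m_i}(\mu)\ge\int\varphi_i\,d\mu^{m_i+1}\ge\kappa(p)-1/i\qquad\text{for every }i.$$

Hence $\mathcal L(K;\mu,f^*)\ge\kappa(p)$.

**Monotone kernels.** Apart from (7), Sections A.3–A.6 used only that the integrand of $I$ is non-negative, lower semicontinuous and integrable on $[-1,1]$. These properties also hold for $|u|^{-1/5}$. If $K$ is monotone, take $\nu_0$ uniform on $[0,F(t)/2]$, which lies in $[0,\rho]$ for large $t$. Then $\nu_0^2\{K>t\}=1$, and by (6),

$$\iint|x-z|^{-1/5}d\nu_0\,d\nu_0=O(F(t)^{-1/5})=O(n^{4/5})=o(n).$$

With this in place of (7), the same proof gives the second assertion of the theorem. ∎

## B Proof of Theorem 5.1

Fix a point $x$ at which (F1) holds, $f^*$ is locally constant, and $\int\log_+^a(1/\|x-z\|)\,d\mu(z)<\infty$. These conditions hold $\mu$-almost everywhere. Multiplying all labels by $f^*(x)$, we may assume that $f^*(x)=1$. It suffices to bound the probability that the vote is not strictly positive.

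Write $M_j=r_j^{-d-1}$ and $q_j=\mu(B(x,r_j))$. By (F1) and Markov's inequality,

$$
M_jq_j\ge c_x/r_j,\qquad q_{j+1}\le C_x\log^{-a}(1/r_{j+1})=C_xe^{-a/r_j}.\tag{9}
$$

The vote is $\sum_lM_lV_l$, where $V_l=\sum_iy_i\mathbf 1\{\|x-x_i\|\le r_l\}$. Given $m$, choose $j$ with $M_{j-1}\le m<M_j$. Then $j\to\infty$ as $m\to\infty$.

*Levels above $j$.* The probability that $B(x,r_{j+1})$ contains a sample point is at most $M_jq_{j+1}$, which tends to zero by (9). So, with probability tending to one, $V_l=0$ for all $l>j$.

*Levels below $j$.* For large $m$, the variable $V_{j-1}$ has mean $(1-2p)mq_{j-1}$ and variance at most $mq_{j-1}$. By (9), $mq_{j-1}\to\infty$. Chebyshev's inequality shows that, with probability tending to one,

$$M_{j-1}V_{j-1}\ge\frac{(1-2p)c_x}{2r_{j-1}}\,m>m\sum_{l\le j-2}M_l.$$

The last inequality holds for large $j$ because $1/r_{j-1}=\exp(\exp(1/r_{j-2}))$. As $|V_l|\le m$, the levels below $j$ have a strictly positive total.

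*Level $j$.* Outside an event of vanishing probability, an error now requires $V_j<0$. The number of sample points in $B(x,r_j)$ is $\mathrm{Bin}(m,q_j)$, and $f^*=1$ on this ball. By (F2),

$$\Pr[V_j<0]\le\Pr[T_{mq_j}<0]+q_j\le\kappa(p)+o(1).$$

Integrating over $x$ with the reverse Fatou lemma proves the upper bound.

Along the sample sizes $m=\lceil M_{j-1}\rceil$, which do not depend on $x$, (9) gives $mq_j\to0$. Then $V_j=0$ with probability tending to one. By dominated convergence, the clean error tends to zero along this sequence. ∎

## C Proof of Theorem 6.1

We use the following consequence of Theorem 2 of Konyagin and Shkredov (2018).

**Theorem C.1** (Konyagin and Shkredov). *Fix $c>1$. Let $\Gamma$ be a finite abelian group and let $\sigma:\Gamma\to\{\pm1\}$ be uniformly random. With probability $1-o(1)$ as $|\Gamma|\to\infty$,*

$$\Big|\sum_{x\in X,\,y\in Y}\sigma(x+y)\Big|\le o(1)\,|X||Y|,$$

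*uniformly over all $X,Y\subseteq\Gamma$ with $|X|,|Y|\ge\log^c|\Gamma|$.*

For a finite measure $\nu$ and a bounded Borel function $H$ on $\mathbb R^d$, define

$$\|H\|_\nu=\sup_{|f|,|g|\le1}\Big|\iint H(x-z)f(x)g(z)\,d\nu(x)\,d\nu(z)\Big|,$$

where $f,g$ are complex-valued and Borel. This seminorm is unchanged if $H$ is reflected or multiplied by a character $e^{i\omega\cdot u}$.

### C.1 Pseudorandom windows

**Lemma C.2.** *For each $j\ge1$ there are a smooth even function $\phi_j:\mathbb R^d\to[0,1]$ and a bounded continuous real function $H_j$ such that*

$$\mathbf 1\{\phi_j>0\}\le C_d2^{-j}+H_j,\qquad\|\phi_j-2^{-j}\|_\nu\le4^{-j},\qquad\|H_j\|_\nu\le4^{-j}.$$

*Here $C_d$ depends only on $d$. The last two bounds hold for every measure $\nu$ of mass at most one that is carried by a set of diameter at most one and has $I_{1+1/j}(\nu)\le j$.*

*Proof.* Fix $j$ and $c\in(1,1+1/j)$. Let $\Gamma=(\mathbb Z/N\mathbb Z)^d$ and $s=\lceil\log^c|\Gamma|\rceil$. Every $o(1)$ below refers to $N\to\infty$ and is uniform in $\nu$.

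*A sparse set.* Take independent uniformly random sign functions $\sigma_1,\dots,\sigma_j$ on $\Gamma$, and let $A$ be the set where all of them equal one. Then

$$h:=\mathbf 1_A-2^{-j}=2^{-j}\sum_{\emptyset\ne T\subseteq\{1,\dots,j\}}\ \prod_{i\in T}\sigma_i.$$

Each product is a uniformly random sign function. By Theorem C.1 and a union bound, we can fix $A$ so that the average of $h(x-z+v)$ over $X\times Z$ is $o(1)$, uniformly over $v\in\Gamma$ and sets $X,Z$ of size $s$.

A probability vector with entries at most $1/s$ is a convex combination of uniform distributions on $s$-element sets. So, for all such vectors $P,P'$,

$$
\sum_{x,z\in\Gamma}P(x)P'(z)h(x-z+v)=o(1).\tag{10}
$$

This extends to complex vectors with $\ell_1$ norm at most one and entries of modulus at most $1/(2s)$. To see this, split each vector into four non-negative parts. Complete each part to a probability vector by adding a multiple of the uniform distribution on $\Gamma$. Once $|\Gamma|\ge2s$, (10) applies to both the completed vectors and the uniform distribution, and bilinearity gives the claim.

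*From cells to measures.* For $x\in\mathbb R^d$, write $Nx/2=[x]+\{x\}$ with $[x]\in\mathbb Z^d$ and $\{x\}\in[0,1)^d$. Let $\bar\nu$ be the image of $\nu$ under $x\mapsto[x]\bmod N$. For $N>2$, two points at distance at most one with the same image lie in the same cell, which has diameter $2\sqrt d/N$. Markov's inequality gives

$$\sum_{b\in\Gamma}\bar\nu(b)^2\le\frac j{\log^{1+1/j}(N/(2\sqrt d))}=o(1/s).$$

The classes with $\bar\nu(b)>1/(2s)$ therefore have total mass $o(1)$. Discard them and apply (10) to the rest. Extending $h$ periodically, we obtain

$$
\sup_{v\in\mathbb Z^d}\ \sup_{|f|,|g|\le1}\Big|\iint h([x]-[z]+v)f(x)g(z)\,d\nu\,d\nu\Big|=o(1).\tag{11}
$$

*Smoothing.* For a smooth compactly supported function $\chi$, put

$$\Phi_\chi h(u)=\sum_{v\in\mathbb Z^d}h(v)\chi(Nu/2-v).$$

Then

$$\Phi_\chi h(x-z)=\sum_vh([x]-[z]+v)\,\chi(\{x\}-\{z\}-v),$$

where $v$ ranges over a finite set depending only on $\chi$. Fourier inversion writes the last factor as an absolutely convergent integral of products $e^{i\omega\cdot(\{x\}-v)}e^{-i\omega\cdot\{z\}}$. These factors can be absorbed into $f$ and $g$ in (11). Hence $\|\Phi_\chi h\|_\nu=o(1)$.

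Fix smooth compactly supported $\chi,\chi'\ge0$, depending only on $d$, such that $\sum_v\chi(\cdot-v)=1$ and $\chi'\ge1$ on the support of $\chi$. The function $\phi=\Phi_\chi\mathbf 1_A$ takes values in $[0,1]$ and satisfies

$$\phi-2^{-j}=\Phi_\chi h,\qquad\mathbf 1\{\phi>0\}\le\Phi_{\chi'}\mathbf 1_A\le C2^{-j}+\Phi_{\chi'}h,$$

where $C=\sup\sum_v\chi'(\cdot-v)$. For sufficiently large $N$, the lemma holds with

$$\phi_j(u)=\tfrac12\big(\phi(u)+\phi(-u)\big),\qquad H_j(u)=\Phi_{\chi'}h(u)+\Phi_{\chi'}h(-u).\qquad∎$$

### C.2 The kernel and its error

Let $\psi$ be smooth and radially non-increasing, with $\mathbf 1_{B(0,1/2)}\le\psi\le\mathbf 1_{B(0,1)}$. Define

$$
\psi_j(u)=\psi(j^{1/d}u),\qquad w_j=2^j\phi_j\psi_j,\qquad K_*(u)=\log\Big(1+\frac1{\|u\|}\Big)+\sum_{j\ge1}w_j(u).
$$

The sum is locally finite away from zero, so $K_*$ is a smooth singular kernel. Let $\eta=(1-2p)f^*$ be the conditional mean of the label.

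**Estimates at almost every point.** Countably many open balls $U$ of diameter at most one, each with $I_a(\mu|_U)<\infty$ for some $a>1$, cover $\mu$-almost every point. Fix one of them and put $\nu=\mu|_U$. For all large $j$ we have $I_{1+1/j}(\nu)\le1+I_a(\nu)\le j$, so Lemma C.2 applies.

The $L^1$ norm of the Fourier transform of $\psi_j$ does not depend on $j$. By Fourier inversion and Lemma C.2,

$$\|w_j-\psi_j\|_\nu=O(2^{-j}),\qquad\|2^jH_j\|_\nu=O(2^{-j}).$$

For any $H$ and $|g|\le1$, we have $\int\big|\int H(x-z)g(z)\,d\nu(z)\big|\,d\nu(x)\le\|H\|_\nu$. Also, for each $x\in U$, the support of $\psi_j(x-\cdot)$ lies in $U$ for all but finitely many $j$. Summing over $j$ and using Tonelli's theorem, we find that for $\mu$-almost every $x$,

$$
\sum_j\Big|\int(w_j-\psi_j)(x-z)g(z)\,d\mu(z)\Big|<\infty\quad\text{for }g\in\{1,\eta\},\tag{12}
$$

$$
\mu\{z:w_j(x-z)>0\}\le C_x2^{-j}\quad\text{for all }j.\tag{13}
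$$

The local energy assumption also gives $\int\log(1+1/\|x-z\|)\,d\mu(z)<\infty$ for almost every $x$.

Fix a point $x$ with these properties at which (F1) holds. Put $q_j=\int\psi_j(x-z)\,d\mu(z)$ and $Q_J=\sum_{j\le J}q_j$. By (F1), $q_j\ge2^{-d}c_x/j$, so $Q_J\to\infty$. Each $\psi_j$ is a mixture of indicators of balls of radius at most $j^{-1/d}$. Hence (F1) also gives

$$
\int\psi_j(x-z)\eta(z)\,d\mu(z)=(\eta(x)+o(1))\,q_j.\tag{14}
$$

**Concentration of the vote.** Fix an integer $L\ge1$ and set $J=\lceil\log_2m\rceil+L$. By (13), the probability that $w_j(x-x_i)>0$ for some $j>J$ and $i\le m$ is at most $C_x2^{-L}$.

Let $W_i=\sum_{j\le J}w_j(x-x_i)$, so that $0\le W_i\le2^{L+2}m$. By (12) and (14),

$$\mathbb EW_i=Q_J+O(1),\qquad\mathbb E[W_iy_i]=(\eta(x)+o(1))Q_J.$$

Consequently,

$$\operatorname{Var}\Big(\frac1{mQ_J}\sum_iW_iy_i\Big)\le\frac{2^{L+2}\,\mathbb EW_1}{Q_J^2}\longrightarrow0.$$

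So $(mQ_J)^{-1}\sum_iW_iy_i\to\eta(x)$ in probability. The logarithmic term of $K_*$ has finite mean, so its contribution divided by $mQ_J$ tends to zero in probability.

Since $\eta(x)$ is non-zero and has the sign of $f^*(x)$,

$$\limsup_{m\to\infty}\Pr_S[\hat h_{K_*}(x)\ne f^*(x)]\le C_x2^{-L}.$$

Let $L\to\infty$, and then integrate over $x$ by dominated convergence. ∎

## D Auxiliary lemma

**Lemma D.1.** *For $p\in(0,1/2)$, the maximum defining $\kappa(p)$ is attained. Moreover, $\kappa(p)<1/2$ and $p/e\le\kappa(p)\le p/e+8p^2$.*

*Proof.* The function $\lambda\mapsto\Pr[T_\lambda<0]$ is positive and continuous. It tends to zero as $\lambda\to0$, and also as $\lambda\to\infty$ by Chebyshev's inequality. So it attains its maximum. That maximum is below $1/2$ because $\Pr[T_\lambda<0]<\Pr[T_\lambda>0]$.

Condition on the total number $N=N_++N_-$ of labels. The case $N=0$ contributes nothing. The case $N=1$ contributes $p\lambda e^{-\lambda}$, whose maximum is $p/e$. If $N\ge2$, a negative sum requires at least $k=\lfloor N/2\rfloor+1\ge2$ flips. For $p\le1/4$, this has conditional probability at most

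$$\binom Nkp^k\le2^{2k-1}p^k\le8p^2.$$

For $p>1/4$, the upper bound follows from $\kappa(p)<1/2$. ∎
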